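# Smooth Drift in Reinforcement Learning under General Function Approximation: Minimax Regret and a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic regret bounds for reinforcement learning (RL) with general function approximation depend on how far the environment moves, and not on how regularly it moves. When the total variation over $K$ episodes is constant, they are of order $K^{3/4}$ or, at best, $K^{2/3}$. We determine the minimax rate at every order of smoothness. Assume realizability and completeness, let each MDP have Bellman Eluder dimension at most $d$, and let $\iota$ be the log covering number of the value class. If the $q$-th time differences of the MDPs are at most $L$, the leading term of the minimax dynamic regret is $\sqrt d\,\iota^{q/(2q+1)}L^{1/(2q+1)}K$, up to horizon and logarithmic factors. The lower bound holds when $d$ is large relative to $\iota$. The rate is $K^{(q+1)/(2q+1)}$ along a path with $q$ bounded derivatives and $\sqrt K$ along a polynomial path, although optimal value functions are not smooth in time. We then show that these rates cannot in general be attained efficiently. If learning parity with low noise is hard, there are classes with polynomial-time $\sqrt K$ regret in the stationary case on which every polynomial-time agent suffers nearly $K^{3/4}$ under Lipschitz drift and nearly $K^{2/3}$ under quadratic drift.

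## 1 Introduction

Many environments change gradually: machines wear, and demand follows trends. The theory of non-stationary RL usually summarizes such change by the distance between consecutive MDPs, which treats a steady trend and an erratic oscillation alike. Under that measure, $K^{2/3}$ dynamic regret is unavoidable even for bandits with constant total variation (Besbes et al., 2014).

Feng et al. (2023) began the study of dynamic regret under general function approximation. They introduced the dynamic Bellman Eluder (DBE) dimension and proved a bound of order $KL^{1/4}$, where $L$ is the variation per episode. They asked whether the dependence on $L$ can be improved. We study the broader question:

> *How well can an agent with a general value class follow a drifting environment, and how much of this is possible in polynomial time?*

There are three obstacles. (a) Maximization over actions destroys smoothness, so the optimal value function cannot be extrapolated even when the model can. (b) Exploiting smoothness requires old data from MDPs that differ from the current one by much more than the target accuracy. Reductions to a nearly stationary problem therefore do not apply. (c) A hardness result should isolate the effect of drift, so it must use a class whose stationary problem is easy.

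Our contributions are the following.

**Complexity measure:** We use the $q$-th order variation $L_q$, together with the ordinary Bellman Eluder dimension of each MDP separately. No dimension that couples different episodes is needed.

**Algorithm:** We use posterior sampling over entire sequences of MDPs. A game played before the interaction selects the prior, and makes the guarantee hold for every sequence.

**Theory:** Theorem 5.1 bounds the dynamic regret for every $q$. Theorem 5.3 matches its leading term jointly in $K$, $L_q$, the dimension and the entropy. Theorem 5.5 shows that the exponents $3/4$ and $2/3$ are barriers for efficient agents. For a fixed path the picture is as follows, where $\varepsilon>0$ is arbitrary.

| Drift | Minimax regret | Lower bound in polynomial time (conditional) |
|---|---|---|
| Lipschitz | $K^{2/3}$ | $K^{3/4-\varepsilon}$ |
| $q\ge2$ bounded derivatives | $K^{(q+1)/(2q+1)}$ | $K^{2/3-\varepsilon}$ |
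| Polynomial of fixed degree $\ge2$ | $K^{1/2}$ | $K^{2/3-\varepsilon}$ |

**Analysis:** The Bellman backup of a *fixed* function is smooth in time. We write the moving value function as a chain of increments, each fixed on a dyadic block of episodes. Fine increments change often, but they are small, and so is the noise in their backups. The costs of all scales form a convergent series.

### 1.1 Related Work

**Non-stationary MDPs:** The closest work is Feng et al. (2023), whose assumptions on the value class we adopt. Wei and Luo (2021) obtain the exponent $2/3$ without knowing the variation, given a suitable optimistic base algorithm. Recent work treats weighted estimators (Wang et al., 2026), change detection (Gerogiannis et al., 2026) and misspecification reductions for linear bandits (Hu et al., 2026). These results use first-order variation or the number of changes. Our exponent for $q=1$ is the familiar one. To our knowledge, the rates for $q\ge2$ are new under general function approximation.

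**Smooth non-stationary bandits:** Higher-order smoothness in multi-armed bandits was studied by Manegueu et al. (2021), Jia et al. (2023) and Suk (2024). The exponent $(q+1)/(2q+1)$ comes from this line of work. In that setting the action values themselves are smooth.

**Posterior sampling:** We build on posterior sampling for RL (Osband et al., 2013) and on minimax duality as used by Bubeck et al. (2015). Min and Russo (2023) analyze Thompson sampling in non-stationary bandits. Decoupling appears in Zhang (2022) and Foster et al. (2021). Running one online regression per candidate value function follows Agarwal and Zhang (2022) and Liu et al. (2025). Our chain is a multiscale version of the reference-advantage decomposition of Zhang et al. (2020).

**Computational hardness:** Stationary RL can be statistically easy and computationally hard (Kane et al., 2022; Golowich et al., 2024). Abbasi-Yadkori et al. (2013) reduce agnostic parity learning to MDPs with arbitrarily changing transitions. Papadimitriou and Peng (2023) study the cost of updating a plan. Our construction follows Decatur et al. (1999) in attaching a shortcut to a hard learning problem. The new feature is a shortcut that is destroyed by slow, perfectly predictable drift.

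## 2 Preliminaries

### 2.1 Non-stationary MDPs

The state and action spaces are finite, and their sizes do not enter our bounds. States are layered by the step $h\in[H]$, and the initial state $x_1$ is fixed. An environment is a sequence $M=(P_h^k,r_h^k)_{k\in[K],h\in[H]}$ of transition kernels and mean rewards in $[0,1]$. It is chosen before the interaction, and $K\ge3$.

In episode $k$ the agent runs a policy $\pi^k$. It observes the trajectory and Bernoulli rewards $R_h^k$ with means $r_h^k(x_h^k,a_h^k)$. Any reward feedback in $[0,1]$ can be reduced to this form by a coin flip. Write $V_h^{\pi,k}$, $V_h^{*,k}$ and $Q_h^{*,k}$ for the value functions of episode $k$. The dynamic regret is

$$\operatorname{D-Regret}(K)=\sum_{k=1}^K\big(V_1^{*,k}-V_1^{\pi^k,k}\big)(x_1).$$

Constants $C$ are absolute, and $C_q,c_q>0$ depend only on $q$.

### 2.2 Function Approximation

The agent knows classes $\mathcal F_h\subseteq\mathcal G_h$ of state-action functions with values in $[0,H-h+1]$. Put $\mathcal F=\prod_h\mathcal F_h$ and $\mathcal F_{H+1}=\{0\}$. Let $\pi_f$ be the greedy policy of $f$, and let

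$$(\mathcal T_h^kg)(x,a)=r_h^k(x,a)+\mathbb E_{x'\sim P_h^k(\cdot|x,a)}\max_{a'}g(x',a').$$

**Assumption 2.1 (Realizability).** $Q_h^{*,k}\in\mathcal F_h$ for all $k,h$.

**Assumption 2.2 (Generalized completeness).** $\mathcal T_h^k\mathcal F_{h+1}\subseteq\mathcal G_h$ for all $k,h$.

Fix an integer $q\ge1$ and let $\eta=(2K)^{-q-2}$. Suppose each $\mathcal G_h$ has a sup-norm $\eta$-cover of size at most $\mathcal N$. We set $\iota=\log(K\mathcal N)$.

## 3 Higher-Order Variation and Per-Episode Dimension

Let $\nabla g(k)=g(k+1)-g(k)$ be the forward difference in the episode index.

**Definition 3.1 (Variation of order $q$).**

$$L_q(M)=\max_{k\le K-q,\;h,x,a}\Big(\|\nabla^qP_h^k(\cdot|x,a)\|_1+|\nabla^qr_h^k(x,a)|\Big).$$

For fixed rewards, $L_1$ equals the quantity $L$ of Feng et al. (2023). If episode $k$ is the point $k/K$ on a path with bounded $q$-th derivative in this norm, then $L_q=O(K^{-q})$.

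Write $\mu\phi=\mathbb E_\mu[\phi]$. The distributional Eluder dimension $\dim_{\rm DE}(\Phi,\Pi,\theta)$ of Jin et al. (2021) is the largest $n$ for which there exist $\gamma\ge\theta$, $\phi_i\in\Phi$ and $\mu_i\in\Pi$ with

$$\sum_{l<i}(\mu_l\phi_i)^2\le\gamma^2<(\mu_i\phi_i)^2\qquad\text{for all }i\in[n].\tag{1}$$

Let $\Phi_h^k=\{f_h-\mathcal T_h^kf_{h+1}:f\in\mathcal F\}$. Let $\mathcal D_\Delta$ be the point masses, and let $\mathcal D_h^k$ be the step-$h$ occupancy measures of the policies $\pi_f$ in episode $k$.

**Definition 3.2 (Per-episode Bellman Eluder dimension).**

$$d(M)=\max_{k,h}\ \min_{\Pi\in\{\mathcal D_\Delta,\mathcal D_h^k\}}\dim_{\rm DE}(\Phi_h^k,\Pi,K^{-1/2}).$$

The DBE dimension at scale $\theta$ is $\max_h\dim_{\rm DE}(\bigcup_k\Phi_h^k,\mathcal D_\Delta,\theta)$. At scale $K^{-1/2}$ it is at least $d(M)$.

Smoothness does not pass to $Q^*$. Suppose the last state is a number $x\in[0,1]$ drawn from a fixed law, and two actions pay $x$ and $t=k/K$. Then $L_2=0$. The preceding optimal value is $\mathbb E\max(x,t)$, which has a kink at every atom of that law. First-order regularity does survive.

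**Proposition 3.3.** For every environment,

$$L_1\le C_q\big(L_q^{1/q}+1/K\big),\qquad\|Q_h^{*,k+1}-Q_h^{*,k}\|_\infty\le H^2L_1.$$

The proof is in Appendix A.

## 4 Algorithm

Given $d\ge1$ and $L\ge0$, let $\mathfrak M$ be the set of environments that satisfy Assumptions 2.1 and 2.2, $d(M)\le d$ and $L_q(M)\le L$.

**Posterior sampling step.** Let $\rho$ be a finitely supported prior on $\mathfrak M$. In episode $k$, the agent $\mathrm{PS}(\rho)$ draws a whole sequence $M'$ from the posterior. It then acts greedily with respect to $Q^{*,k}(M')$.

**Prior selection step.** There are finitely many deterministic agents, so each environment defines a bounded, finite-dimensional vector of expected regrets. Choose a finite $\mathfrak M_0\subseteq\mathfrak M$ whose vectors form a sup-norm $1$-net of these vectors. Write $\mathrm{Reg}(\rho,M)$ for the expected dynamic regret of $\mathrm{PS}(\rho)$ in $M$.

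**Algorithm 1 (Posterior sampling over paths).**

1. Set $T=1+\lceil(HK)^2\log|\mathfrak M_0|\rceil$, and let $\rho_1$ be uniform on $\mathfrak M_0$.
2. For $i<T$, set $\rho_{i+1}(M)\propto\rho_i(M)\exp\big(\mathrm{Reg}(\rho_i,M)/(HK)^2\big)$.
3. Draw $i$ uniformly from $[T]$ and run $\mathrm{PS}(\rho_i)$ for all $K$ episodes.

Steps 1 and 2 use no data. The algorithm samples models, but its regret depends only on the entropy of the value classes. It is not computationally efficient.

## 5 Theoretical Guarantees

### 5.1 Main Results

**Theorem 5.1 (Dynamic regret).** For every $M\in\mathfrak M$, Algorithm 1 satisfies

$$\mathbb E\operatorname{D-Regret}(K)\le C_qH^2\sqrt d\,\log(HK)\left[K\,\iota^{\frac q{2q+1}}L^{\frac1{2q+1}}+\iota\sqrt{HK\big(1+KL^{1/q}\big)}\right].$$

**Corollary 5.2.** Suppose $L=\lambda K^{-q}$ with $\lambda=O(1)$. Then the expected dynamic regret is

$$\widetilde O\Big(H^2\sqrt d\,\iota^{\frac q{2q+1}}\lambda^{\frac1{2q+1}}K^{\frac{q+1}{2q+1}}+H^{5/2}\iota\sqrt{dK}\Big).$$

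If the MDPs are polynomial in $k$ of degree less than $q$, only the second term remains.

For comparison, the drift term of Feng et al. (2023) is $\widetilde O(H^2\sqrt d\,\iota^{1/4}L_1^{1/4}K)$, with the DBE dimension in place of $d$. It is of order $K^{3/4}$ even on a straight line.

**Theorem 5.3 (Lower bound).** Let $\iota\ge C\log^2K$, $d\ge C\iota^5$ and $L>0$. There are a finite class $\mathcal F=\mathcal G$ with $\log(K|\mathcal F|)\le\iota$ and a set of environments with the following properties. Each environment has $H=2$, fixed known rewards, $L_q\le L$ and DBE dimension at most $d$ at every scale. Each satisfies Assumptions 2.1 and 2.2. Every agent has, in one of them,

$$\mathbb E\operatorname{D-Regret}(K)\ge c_qK\min\Big\{1,\ \sqrt d\,(\iota/\log K)^{\frac q{2q+1}}L^{\frac1{2q+1}}\Big\}.$$

In this range the first term of Theorem 5.1 is optimal up to horizon and logarithmic factors, even under the stronger DBE assumption. The proof is in Appendix C.

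### 5.2 Proof Sketch of Theorem 5.1

The full proof is in Appendix B.

**Step I:** Prior selection reduces the theorem to a bound on the Bayesian regret of $\mathrm{PS}(\rho)$ for every $\rho$.

**Step II:** In each episode, we bound the regret by the squared Bellman error of an independent posterior sample on the observed trajectory. This uses only the dimension of the current MDP.

**Step III:** We split the sampled value function into increments over dyadic time scales. At level $\ell$ the increments have size $O(H2^{-\ell})$, and the number of blocks is proportional to $2^\ell$.

**Step IV:** On one block the increment is fixed, so its backup is nearly polynomial on windows of length $w\approx(\iota/L^2)^{1/(2q+1)}$. A block with $J$ windows and an increment of size $u$ contributes squared error $O(u^2\iota(J+\iota))$. The factor $4^{-\ell}$ from $u^2$ outweighs the number of blocks.

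### 5.3 Polynomial-Time Agents

**Assumption 5.4 (LPN with noise exponent $c\in(0,1)$).** Let $u$ be uniform in $\mathbb F_2^N$. Consider polynomially many independent samples $(v,\langle u,v\rangle+e)$, with $v$ uniform and $e\sim\mathrm{Ber}(N^{-c})$. Polynomial-size circuits distinguish them from uniform samples with only negligible advantage.

The case $c=1/2$ is the noise regime of Alekhnovich (2003). The assumption becomes stronger as $c$ grows, and no polynomial-time attack is known for any $c<1$.

**Theorem 5.5 (Computational barrier).** Suppose Assumption 5.4 holds for $c$. Fix $p\in\{1,2\}$ and $\gamma\in(0,1)$. For large $N$, put $K=\lfloor N^{1+c/p}/2\rfloor$. There is a family $\mathfrak C_N$ of MDPs with $H=3$, fixed known rewards, $K+1$ actions and states of $O(N)$ bits. It has a realizable and complete value class with $\log|\mathcal F|\le K^\gamma$, and the following hold.

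1. One agent, running in time $\mathrm{poly}(N,K')$, has expected regret $O(\sqrt{K'\log K'})$ in every stationary MDP of $\mathfrak C_N$, for every number of episodes $K'\ge2$.
2. There is a set of sequences in $\mathfrak C_N$ with DBE dimension at most $K^\gamma$. For $p=1$ they have $L_1\le2/K$. For $p=2$ their kernels are polynomials of degree at most two in $k$, with $L_q=O(K^{-q})$ for all $q$.
3. For every polynomial-time agent and all large $N$, one of these sequences forces

$$\mathbb E\operatorname{D-Regret}(K)=\Omega\Big(K^{\frac{p+2c}{2p+2c}}\Big).$$

As $c\to1$, the exponent tends to $3/4$ for $p=1$ and to $2/3$ for $p=2$. On the same sequences, Theorem 5.1 gives $K^{2/3+O(\gamma)}$ and $K^{1/2+O(\gamma)}$. For quadratic drift, any $c>0$ already yields a polynomial gap.

This answers the question of Feng et al. (2023) in two parts. Their exponent of $L$ can be improved statistically. If Assumption 5.4 holds for all $c<1$, it cannot be improved in general in polynomial time, even for classes that are efficiently learnable without drift. The hard family is artificial, and the theorem leaves room for efficient methods in particular classes or with a regression oracle. The proof is in Appendix D.

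## 6 Conclusion and Future Work

Smooth drift permits the same time exponents under general function approximation as in multi-armed bandits, and only the dimension of each single MDP is needed. Efficient stationary learning does not suffice to attain these exponents efficiently.

Our upper bound holds in expectation, for environments fixed in advance, and with known $q$, $L$ and $d$. We have not optimized the dependence on $H$. It would be useful to identify the value classes for which smoothness can be exploited in polynomial time.

# Appendix

## A Proof of Proposition 3.3

Newton's forward formula gives, for any real sequence $g$ and $j\ge0$,

$$\Big|g(k_0+j)-\sum_{i<q}\binom ji\nabla^ig(k_0)\Big|\le\binom jq\max|\nabla^qg|.\tag{2}$$

The sum uses only the first $\min(q,j+1)$ values starting at $k_0$.

Let $q\ge2$. Fix $h,x,a$ and signs $\sigma(x')$ and $\sigma_0$. Put $g(k)=\sum_{x'}\sigma(x')P_h^k(x'|x,a)+\sigma_0r_h^k(x,a)$. Then $|g|\le2$ and $|\nabla^qg|\le L_q$, and it suffices to bound $|\nabla g(k)|$.

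Let $w=\min\{K,\lfloor L_q^{-1/q}\rfloor\}$. If $w<2q$, the claim follows from $|\nabla g|\le4$. Otherwise take $w$ consecutive episodes containing $k$ and $k+1$, and split $g$ into its Newton polynomial and a remainder.

By (2), the remainder is at most $1$. Its first difference is the Newton remainder of order $q-1$ for $\nabla g$, so it is at most $L_qw^{q-1}\le1/w$. The polynomial is bounded by $3$ at $q$ nodes that are at least $w/(2q)$ apart. Lagrange interpolation therefore bounds its derivative on the interval by $C_q/w$. This proves the first claim.

The Bellman equation gives $\|\nabla Q_h^{*,k}\|_\infty\le HL_1+\|\nabla Q_{h+1}^{*,k}\|_\infty$, which proves the second. ∎

## B Proof of Theorem 5.1

### B.1 Reduction to a prior

Step 2 of Algorithm 1 is exponential weights with gains in $[0,HK]$. Its standard guarantee (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) yields, for each $M\in\mathfrak M_0$,

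$$\frac1T\sum_i\mathrm{Reg}(\rho_i,M)\le\frac1T\sum_i\mathbb E_{M'\sim\rho_i}\mathrm{Reg}(\rho_i,M')+\frac{(HK)^2\log|\mathfrak M_0|}T+\frac18.$$

Randomized agents are mixtures of deterministic ones, so passing from $\mathfrak M_0$ to $\mathfrak M$ costs at most $1$. It thus suffices to bound the expected regret of $\mathrm{PS}(\rho)$ when $M\sim\rho$.

Let $\mathcal H_k$ be the history before episode $k$. For the analysis, let $\tilde M_k$ be a further posterior draw. Given $\mathcal H_k$, it is independent of $M$ and of episode $k$.

### B.2 Decoupling

**Lemma B.1.** Let the functions in $\Phi$ be bounded by $H$, and let $\dim_{\rm DE}(\Phi,\Pi,\theta)\le d$ with $\theta\le H$. Let $(\phi,\mu)$ be a random pair in $\Phi\times\Pi$, and let $(\phi',\mu')$ be an independent copy. With $b=\mathbb E(\mu\phi')^2$,

$$\mathbb E|\mu\phi|\le\theta+2\sqrt{(d+1)b}\,\log(H/\theta).$$

*Proof.* Fix $\gamma\ge\theta$ with $p=\mathbb P(|\mu\phi|>\gamma)>0$. Draw $n=2(d+1)$ independent pairs conditioned on this event. For $l\ne i$ we have $\mathbb E(\mu_l\phi_i)^2\le b/p^2$.

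Suppose $\gamma^2\ge2nb/p^2$. By Markov's inequality, each index satisfies (1) with probability at least $1/2$. Some outcome then has $d+1$ such indices, and their subsequence contradicts the dimension bound. Hence $p\le\sqrt{2nb}/\gamma$. Integrate over $\gamma\in[\theta,H]$. ∎

Let $f$ be the value function sampled by the agent in episode $k$. Given $\mathcal H_k$, it has the same law as $Q^{*,k}(M)$. The expected regret of the episode therefore equals

$$\mathbb E\big[\max_af_1(x_1,a)-V_1^{\pi_f,k}(x_1)\big]=\sum_h\mathbb E\big[(f_h-\mathcal T_h^kf_{h+1})(x_h^k,a_h^k)\big],$$

where the equality follows by telescoping along the trajectory.

Condition on $(\mathcal H_k,M)$ and apply Lemma B.1 with $\theta=K^{-1/2}$. Take $\mu$ to be the point mass at $(x_h^k,a_h^k)$ or the occupancy measure of $\pi_f$, according to the minimizer in Definition 3.2. In the second case, use $(\mu\phi')^2\le\mu(\phi'^2)$. Jensen's inequality and Cauchy–Schwarz give

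$$\mathbb E\operatorname{D-Regret}(K)\le H\sqrt K+2\log(HK)\sqrt{(d+1)K}\sum_h\sqrt{\mathrm{Err}_h}.\tag{3}$$

Here, with $\tilde f^k=Q^{*,k}(\tilde M_k)$,

$$\mathrm{Err}_h=\sum_k\mathbb E\big[(\tilde f_h^k-\mathcal T_h^k\tilde f_{h+1}^k)(x_h^k,a_h^k)^2\big].$$

### B.3 One block with a fixed target

Fix $h$ and write $s_k=(x_h^k,a_h^k)$. A *target* is a function $y(R,x')$ of the reward and the next state. Let $m_M^k[y](s)$ be its conditional mean at $s$ in episode $k$ of $M$. Set

$$w=\min\Big\{K,\ \max\big\{1,\lfloor(\iota/L^2)^{1/(2q+1)}\rfloor\big\}\Big\},$$

with $w=K$ if $L=0$.

**Lemma B.2.** Let $u\ge1/K$, and let $\mathcal Y$ be a set of at most $\mathcal N^2$ targets bounded by $u$. Suppose that for all $y\in\mathcal Y$, $M\in\mathfrak M$ and $k$,

$$m_M^k[y]\in\mathcal G_h\cup(\mathcal G_h-\mathcal G_h),\qquad\|\nabla^qm_M^k[y]\|_\infty\le uL.$$

Let $Y:\mathfrak M\to\mathcal Y$ be any map, and put $\tilde Y_k=Y(\tilde M_k)$. If a block of episodes consists of $J$ consecutive windows of length at most $w$, then

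$$\sum_{k\in\text{block}}\mathbb E\Big[\big(m_{\tilde M_k}^k[\tilde Y_k]-m_M^k[\tilde Y_k]\big)(s_k)^2\Big]\le C_qu^2\iota(J+\iota).$$

*Proof.* Fix a window $I$.

**Approximation.** Round the first $q$ functions $m_M^k[y]$ in $I$ using the cover of $\mathcal G_h$, with error at most $2\eta$ each. Extrapolate by the polynomial in (2), and clip to $[-u,u]$. This gives a predictor $\xi^{M,y}=(\xi_k^{M,y})_{k\in I}$ from a fixed set $\Xi$ with $\log|\Xi|\le C_q\iota$.

Rounding contributes at most $2\eta(2K)^q\le u/K$. The Newton remainder is at most $uLw^q$, and it is zero if $w=1$. By the choice of $w$,

$$\|\xi_k^{M,y}-m_M^k[y]\|_\infty^2\le4u^2\iota/w.\tag{4}$$

**Forecasting each target.** For each $y$, run exponential weights over $\Xi$ during $I$, with squared loss and labels $y_k=y(R_h^k,x_{h+1}^k)$. Let $\hat m_k^y$ be the weighted average predictor. It is $\mathcal H_k$-measurable and is used only in the analysis. Squared loss on $[-u,u]$ is $1/(8u^2)$-exp-concave, so the regret against $\Xi$ is at most $8u^2\log|\Xi|$ (Cesa-Bianchi and Lugosi, 2006, Proposition 3.1).

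We convert this to an estimation bound as in Foster and Rakhlin (2020). Let $\hat m,\xi,m$ denote the values at $s_k$ of $\hat m_k^y$, $\xi_k^{M,y}$ and $m_M^k[y]$. Then

$$(\hat m-y_k)^2-(\xi-y_k)^2=(\hat m-m)^2-(\xi-m)^2-2(y_k-m)(\hat m-\xi).$$

Given $M$, the variables $y_k-m$ are martingale differences with range $2u$. By Hoeffding's lemma, with probability at least $1-\delta$,

$$2\sum_{k\in I}(y_k-m)(\hat m-\xi)\le\tfrac14\sum_{k\in I}(\hat m-\xi)^2+8u^2\log(1/\delta).$$

Put $U_k(y)=(\hat m-m)^2$. Rearranging gives

$$\sum_{k\in I}U_k(y)\le3\sum_{k\in I}(\xi-m)^2+16u^2\log(|\Xi|/\delta).$$

By (4) and a union bound over $\mathcal Y$, with probability at least $1-1/K$,

$$\max_{y\in\mathcal Y}\sum_{k\in I}U_k(y)\le\beta:=C_qu^2\iota.\tag{5}$$

Since $U_k\le4u^2$, the failure event adds at most $O(u^2)$ to each expectation below.

**Forecast error for the sampled target.** Let $p_k(y)=\mathbb P(Y(M)=y\mid\mathcal H_k)$. Conditional independence and (5) imply

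$$\sum_{k\in I}\mathbb EU_k(\tilde Y_k)=\mathbb E\sum_y\sum_{k\in I}p_k(y)U_k(y)\le\beta\,\mathbb E\sum_y\max_{k\in I}p_k(y)+4u^2.$$

Let $X$ be a bounded nonnegative martingale starting at $1$, with maximum $X^*$ and last value $X_{\rm end}$. Doob's maximal inequality and $a\log b\le a\log a+b/e$ give

$$\mathbb EX^*\le1+\mathbb E[X_{\rm end}\log X^*]\le1+\mathbb E[X_{\rm end}\log X_{\rm end}]+\mathbb EX^*/e.$$

Write $I=[k_0,k_1)$. Apply this conditionally on $\mathcal H_{k_0}$ to $p_k(y)/p_{k_0}(y)$, for each $y$ with $p_{k_0}(y)>0$. Multiplying by $p_{k_0}(y)$ and summing gives

$$\mathbb E\sum_y\max_{k\in I}p_k(y)\le2\big(1+\mathbb E\,\mathrm{Ent}(p_{k_0})-\mathbb E\,\mathrm{Ent}(p_{k_1})\big).$$

The Shannon entropies telescope over the windows, because $Y(M)$ is the same throughout the block. Therefore

$$\sum_{k\in\text{block}}\mathbb EU_k(\tilde Y_k)\le C\beta(J+\iota).\tag{6}$$

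**Distance from the sampled predictor to the forecast.** For $z=(y,\xi)\in\mathcal Y\times\Xi$, define

$$W_k(z)=(\xi_k-\hat m_k^y)(s_k)^2,\qquad\bar W_k(z)=\mathbb E[W_k(z)\mid\mathcal H_k].$$

Unlike $U_k$, the variable $W_k(z)$ is determined by the observations. It lies in $[0,4u^2]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_k(\bar W_k(z)/2-W_k(z))/(4u^2)\big)$ is a supermartingale. Summing over $z$ and using Jensen's inequality,

$$\mathbb E\max_z\sum_{k\in I}\big(\bar W_k(z)-2W_k(z)\big)\le8u^2\log(|\mathcal Y||\Xi|).$$

Let $Z(M)=(Y(M),\xi^{M,Y(M)})$. Given $\mathcal H_k$, the draw $\tilde M_k$ is independent of the episode and has the law of $M$. Hence $\mathbb EW_k(Z(\tilde M_k))=\mathbb E\bar W_k(Z(M))$. Moreover, (4) and (5) give $\mathbb E\sum_{k\in I}W_k(Z(M))\le C\beta$. It follows that

$$\sum_{k\in I}\mathbb EW_k(Z(\tilde M_k))\le C_qu^2\iota.\tag{7}$$

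Finally, apply (4) to $\tilde M_k$. The squared error in the lemma is then at most

$$12u^2\iota/w+3W_k(Z(\tilde M_k))+3U_k(\tilde Y_k).$$

Sum over the block, using (6) and (7). ∎

### B.4 Chaining over time

Let $\bar L=C_q(L^{1/q}+1/K)$ be the bound on $L_1$ from Proposition 3.3. Let $n$ be the largest power of two with $n\le K$ and $nH\bar L\le1$, or $n=1$ if there is none. Then $K/n\le C_qH(1+KL^{1/q})$.

For $0\le\ell\le\log_2n$, cut the episodes into consecutive blocks of length $n2^{-\ell}$. Let $k_\ell$ be the first episode of the level-$\ell$ block containing $k$. At the last level, $k_\ell=k$.

The class $\mathcal F_{h+1}$ has a $2\eta$-cover consisting of at most $\mathcal N$ of its own elements. Round $Q_{h+1}^{*,k}(M)$ to this cover, and let $v_k^M(x')$ be the maximum of the result over actions. Define

$$Y_{0,k}(M)=R+v_{k_0}^M(x'),\qquad Y_{\ell,k}(M)=v_{k_\ell}^M(x')-v_{k_{\ell-1}}^M(x')\quad(\ell\ge1).$$

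The map $Y_{\ell,k}$ does not depend on $k$ within a level-$\ell$ block. By Proposition 3.3, its values are bounded by $u_\ell=2H2^{-\ell}$.

Let $\mathcal Y$ be the set of all targets that arise at level $\ell$. It has at most $\mathcal N^2$ elements. Completeness and Definition 3.1 give the other two hypotheses of Lemma B.2. There are at most $2^{\ell+1}K/n$ blocks, and the number of windows exceeds the number of blocks by at most $K/w$. The total squared error at level $\ell$ is thus at most

$$C_qH^24^{-\ell}\iota\big(K/w+\iota\,2^\ell K/n\big).\tag{8}$$

The targets telescope to $R+v_k^M(x')$, and $\tilde f^k$ satisfies the Bellman equation of $\tilde M_k$. Hence, up to a sup-norm error of $4\eta$,

$$\tilde f_h^k-\mathcal T_h^k\tilde f_{h+1}^k=\sum_\ell\big(m_{\tilde M_k}^k-m_M^k\big)\big[Y_{\ell,k}(\tilde M_k)\big].$$

The square roots of (8) decay geometrically in $\ell$. Minkowski's inequality gives

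$$\sqrt{\mathrm{Err}_h}\le C_qH\sqrt{\iota K/w+\iota^2K/n}.$$

Substitute this in (3), with $K/w\le1+2K(L^2/\iota)^{1/(2q+1)}$ and the bound on $K/n$. ∎

## C Proof of Theorem 5.3

One action is better than the others by about $\epsilon$. A pattern of size $\tau\approx\epsilon/\sqrt d$ identifies this action and keeps the dimension small, as in lower bounds for misspecified models (Du et al., 2020). The drift replaces the pattern before it can be read.

### C.1 Construction

There are $A=8K$ actions. Action $a$ leads with probability $f(a)$ to a state with reward one, and otherwise to a state with reward zero. The class $\mathcal F_2$ contains only this known reward function.

Let $c_0$ be a small absolute constant, and put $t=\lfloor c_0\iota/\log K\rfloor$ and $r=t\lceil\log_2A\rceil+1$. Greedily choose vectors $v(a)\in\mathbb F_2^r$ so that any $t$ of them are linearly independent. For signs $\sigma_{b,e}(a)$ to be fixed below, define

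$$\chi_{b,e,u}(a)=\sigma_{b,e}(a)(-1)^{\langle u,v(a)\rangle},\qquad b\in[A],\ e\in\{0,1\},\ u\in\mathbb F_2^r.$$

For uniform $u$, these signs are $t$-wise independent across $a$. Set

$$\tau=c_q\min\big\{d^{-1/2},\ t^{\frac q{2q+1}}L^{\frac1{2q+1}}\big\},\qquad\epsilon=\tau\sqrt{c_0d},\qquad w=\frac t{600\tau^2}.$$

The constants can be chosen so that $4\tau\le\epsilon\le1/8$ and $w\ge1$.

Fix a smooth $\kappa\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\kappa(x-j)=1$. A peak $b^*\in[A]$ and keys $(u_j)$ define the environment

$$f^k(a)=\tfrac12+\epsilon\mathbf 1\{a=b^*\}+\tau\sum_j\kappa(k/w-j)\,\chi_{b^*,\,j\bmod2,\,u_j}(a).$$

It has $L_q\le C_q\tau w^{-q}\le L$. Let $\mathcal F_1$ consist of all functions

$$\tfrac12+\epsilon\mathbf 1\{a=b\}+\tau\big(\alpha\chi_{b,0,u}(a)+(1-\alpha)\chi_{b,1,u'}(a)\big),$$

where $\alpha$ is one of the $K$ numbers $\sum_{j\text{ even}}\kappa(k/w-j)$. Both assumptions hold. Also $|\mathcal F|\le AK4^r$, so $\log(K|\mathcal F|)\le\iota$ for small $c_0$.

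### C.2 The dimension

Every nonzero residual has the form $\phi=f-f'$, where $f'$ has peak $b^*$. Call the peak of $f$ the peak of $\phi$.

**Lemma C.1.** The signs can be chosen so that the following holds for every $b^*$ and every $n\ge C\iota$. If $a_1,\dots,a_n$ are distinct and $\phi_1,\dots,\phi_n$ have distinct peaks other than $b^*$, then some $i$ satisfies $\sum_{l<i}\phi_i(a_l)^2\ge(n-1)\tau^2/32$.

*Proof.* Choose all signs independently and uniformly. Fix the actions and the parameters of the residuals. Let $b_i$ be the peak of $\phi_i$, and let $e_i$ be a channel whose weight in $f$ is at least $1/2$. Flipping $\sigma_{b_i,e_i}(a_l)$ changes $\phi_i(a_l)$ by at least $\tau$.

Given all other signs, the $\binom n2$ events $|\phi_i(a_l)|\ge\tau/2$ with $l<i$ are therefore independent, each with probability at least $1/2$. By Hoeffding's inequality, fewer than a quarter occur with probability at most $e^{-n(n-1)/16}$. There are at most $e^{Cn\iota}$ choices of actions and parameters. A union bound over these choices and over $n$ succeeds when the constant in the lemma is large. Averaging over $i$ finishes the proof. ∎

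Consider a sequence $(\phi_i,a_i)$ satisfying (1) at any scale $\gamma$. Its actions are distinct, and every subsequence also satisfies (1). Discard the index with $a_i=b^*$, if there is one.

*Indices at which $a_i$ is the peak of $\phi_i$.* Their peaks are distinct, and $\gamma\le2\epsilon$. By Lemma C.1 there are at most $C(\iota+\epsilon^2/\tau^2)$ of them.

*The remaining indices.* If any exist, then $\gamma<2\tau$. By Lemma C.1 they have at most $C\iota$ different peaks. Fix one such peak $b$. For $a\notin\{b,b^*\}$, the indicator $\mathbf 1\{|\phi_i(a)|>\gamma\}$ depends on four signs $\chi(a)$. Viewed as bits, these are linear forms in $r+4$ bits: those of $v(a)$, and $\sigma_{b,e}(a)$, $\sigma_{b^*,e}(a)$ for $e\in\{0,1\}$. The indicator is thus a polynomial of degree at most four over $\mathbb F_2$. It equals one at $a_i$ and zero at the earlier actions of this subsequence. These polynomials are linearly independent, so there are at most $(r+5)^4$ of them.

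The whole sequence has length at most $C(c_0d+\iota^5)\le d$.

### C.3 The regret

Draw $b^*$ and the keys independently and uniformly. At most $K+2$ keys affect the $K$ episodes. We replace their patterns, one at a time, by fully independent uniform signs.

Consider the pattern $\chi$ of key $j$, and condition on $b^*$ and all other patterns. Let $\mathbb P_0$ be the law of the interaction with $\chi$ replaced by zero. Let $a_k$ be the chosen action, $R_k$ the reward, and $\mu_k\in[1/4,3/4]$ its mean under $\mathbb P_0$. For fixed $\chi$, the likelihood ratio with respect to $\mathbb P_0$ is

$$\prod_k\big(1+\chi(a_k)D_k\big),\qquad D_k=\tau\kappa(k/w-j)\frac{R_k-\mu_k}{\mu_k(1-\mu_k)}.$$

Under $\mathbb P_0$, the $D_k$ are martingale differences bounded by $4\tau$. They vanish outside a fixed set of $w'\le3w$ episodes.

Let $e_i(k)$ be the elementary symmetric polynomial of degree $i$ in the first $k$ terms $\chi(a_l)D_l$. Then $e_i(k)=e_i(k-1)+\chi(a_k)D_ke_{i-1}(k-1)$, and the two summands are orthogonal. By induction,

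$$\mathbb E_0\,e_i(K)^2\le\binom{w'}i(4\tau)^{2i}\le(48ew\tau^2/i)^i\le4^{-i}\qquad(i>t).$$

The likelihood ratio equals $\sum_ie_i(K)$. For a fixed transcript, the terms with $i\le t$ have the same average under every $t$-wise independent law of $\chi$. One replacement therefore changes the law of the interaction by at most $\sum_{i>t}2^{-i}=2^{-t}$ in total variation. All replacements together cost at most $(K+2)2^{-t}\le1/8$, because $\iota\ge C\log^2K$.

After the replacements, the interaction can be coupled with one that has no peak until $b^*$ is played. Hence $b^*$ is played with probability at most $K/A=1/8$. In the original environment this probability is at most $1/4$. Every other action loses at least $\epsilon-2\tau\ge\epsilon/2$, so the expected regret is at least $3\epsilon K/8$. ∎

## D Proof of Theorem 5.5

### D.1 Construction

Let $n=\lfloor N^\gamma\rfloor$ and $\epsilon=N^{-1/2}/4$. An MDP in $\mathfrak C_N$ is specified by a secret $s\in\mathbb F_2^n$, masks $u_1,\dots,u_K\in\mathbb F_2^{3N}$ and a position $\theta\in[K]$. The actions are $0,\dots,K$.

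**Step 1.** The next state consists of a uniform $x\in\mathbb F_2^n$ and an independent signal.

- Action $0$ returns a *clock* signal. It is uniform on $\{\theta,\dots,\theta+K-1\}$ if $p=1$, and $\mathrm{Ber}(\theta/K)$ if $p=2$.
- Action $a\ge1$ returns a *hint* $(v,v',\langle s,v\rangle+\langle u_a,v'\rangle+e)$. Here $v$ and $v'$ are uniform, and $e$ is Bernoulli with mean $\nu(a,\theta)=\frac12|(a-\theta)/K|^p$.

**Step 2.** Action $a$ leads to a winning state with probability $f_s(x,a)=\frac12+\epsilon(-1)^{a+\langle s,x\rangle}$, and to a losing state otherwise.

**Step 3.** The winning state pays one. All other rewards are zero.

Take $\mathcal F_1=\{\frac12+\epsilon\}$, $\mathcal F_2=\{f_{s'}:s'\in\mathbb F_2^n\}$ and $\mathcal F_3=\{r_3\}$. This class is realizable and complete, and $|\mathcal F|=2^n$.

The hard sequences keep $s$ and the masks fixed, and set $\theta=k$. The claims about $L_q$ follow directly from the formulas for the two signals.

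The only nonzero residuals are $f_{s'}-f_s$. Such a residual has absolute value $2\epsilon$ when $\langle s'-s,x\rangle=1$, and vanishes otherwise. The vectors $x$ in a sequence satisfying (1) are therefore linearly independent. The DBE dimension is at most $n\le K^\gamma$, which proves part 2.

### D.2 The stationary agent

One attempt begins by reading the clock $N$ times. If $p=1$, take the smallest reading. If $p=2$, take $K$ times the average reading. Let $a$ be the nearest element of $[K]$.

For $p=1$ we have $|a-\theta|\le K/N$ with probability at least $1-1/e$. For $p=2$, Chebyshev's inequality gives $|a-\theta|\le2K/\sqrt N$ with probability at least $3/4$. In either case $\nu(a,\theta)\le2/N$.

The agent then collects $5N$ hints with action $a$ and solves for $(s,u_a)$ by Gaussian elimination. There are at most $4N$ unknowns. With probability bounded below by an absolute constant, all equations are noiseless and have full rank, and the attempt returns $s$.

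Make $O(\log K')$ attempts. Then play action $0$ for $O(N\log K')$ further episodes. The statistic $(2R_3-1)(-1)^{\langle s',x\rangle}$ has mean $2\epsilon$ if $s'=s$, and mean zero otherwise. By Hoeffding's inequality, the candidate with the largest empirical mean is $s$ with probability at least $1-1/K'$. Act greedily with respect to it afterwards.

Each episode loses at most $2\epsilon$. The expected regret is therefore at most

$$2\epsilon\min\{K',CN\log K'\}+1=O\big(\sqrt{K'\log K'}\big).$$

This proves part 1.

### D.3 Hardness under drift

Draw $s$ and the masks uniformly. Generate in advance one hint for each pair of an action $a\ge1$ and an episode $k$.

**The hints are pseudorandom, even given $s$.** Fix $a$. Fewer than $2N$ episodes satisfy $|k-a|<N$. Pad their vectors $v'$ with uniform ones to obtain exactly $2N$ vectors. These are linearly independent except with probability $2^{-N}$.

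Change basis so that they are the first $2N$ coordinate vectors. The mask remains uniform. Its first $2N$ coordinates make the labels of these nearby hints uniform and independent.

Every other episode has $\nu(a,k)\ge\frac12(N/K)^p\ge N^{-c}$. Given $s$ and the first $2N$ coordinates of the mask, such a hint can be generated from an LPN sample in the last $N$ coordinates. One adds the known linear terms, and enough independent noise to reach the rate $\nu(a,k)\le1/2$. If the LPN samples are replaced by uniform samples, all labels for action $a$ become independent uniform bits.

Apply Assumption 5.4 to the $K$ actions in turn. Replacing all hint labels by uniform bits then changes the probability of any efficiently decidable event only negligibly. This includes events that depend on $s$.

**Without hints, the agent cannot predict.** Let $k$ be uniform in $[K]$. Suppose that, with uniform hint labels, the agent's step-2 action in episode $k$ has parity $\langle s,x^k\rangle$ with probability at least $2/3$.

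Given LPN samples of dimension $n$ and noise $n^{-c}$, simulate the first $k-1$ episodes as follows. Use the sample's vector as $x$, and raise the noise in its label to $1/2-\epsilon$. Declare a win when the parity of the action equals the resulting label. The clock can be simulated because its position is the episode number.

In episode $k$, compare the parity of the action with the label of the $k$-th sample. They agree with probability at least $2/3-n^{-c}$ for LPN samples, and with probability exactly $1/2$ for uniform samples. Since $N$ and $K$ are polynomial in $n$, this contradicts Assumption 5.4 for large $N$.

Combining the two steps, the agent errs in a uniformly chosen episode with probability at least $1/4$ for all large $N$. Each error costs $2\epsilon$. Some choice of the secret and masks therefore forces expected regret at least

$$\frac{\epsilon K}2=\Omega\big(KN^{-1/2}\big)=\Omega\Big(K^{\frac{p+2c}{2p+2c}}\Big).$$

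This proves part 3. ∎
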